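\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\veps}{\varepsilon}
\newcommand{\osp}{\textsc{Osp}}
\newcommand{\asp}{\textsc{Asp}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{\Large\bf Minimax Regret for Reinforcement Learning within a Policy Class via Averaged Sample Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\sloppy
\maketitle

\begin{abstract}
We consider a learner that is confined to a class of $N$ policies in an unknown Markov decision process with $S$ states, $A$ actions, and mixing time at most $\tau$. Let $\Delta$ be the average reward lost by this restriction. For $SA\le N\le A^S$, $\tau\ge4\log_2S$, and every horizon $T$, we show that the minimax regret is
\[
\tilde\Theta\Big(\min\Big\{T,\ \sqrt{\tau SAT\,(1+\Delta\log N)}+\tau SA\log N\Big\}\Big).
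\]
In particular, finding the best policy of a class can take about $S$ times as many samples as finding the best of all policies. This happens already for state aggregation, and even with a generative model. A variant of our algorithm needs no ergodicity and depends only on the bias span of the policy it is compared to. We also disprove the regret bound claimed for the optimistic sample path algorithm, from which ours is derived.
\end{abstract}

\section{Introduction}

The worst case regret for learning an optimal policy in an average reward Markov decision process (MDP) is by now well understood. For $S$ states, $A$ actions, and diameter $D$, the bounds of \cite{ucrl} placed it between $\sqrt{DSAT}$ and $DS\sqrt{AT}$, up to logarithms. The lower bound turned out to be the right one \cite{zhangji,boone}. With a known bound $H$ on the optimal bias span, regret $\tilde O(\sqrt{HSAT}+HS^2A)$ is achieved in \cite{zamir}. All these results rely on the optimality equation, and hence on the freedom to choose the action in each state separately.

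A different explanation for the rate $\sqrt{SAT}$ was put forward by Ortner \cite{ortner}. His algorithm \osp\ treats policies as the arms of a bandit and evaluates each of them on a path assembled from past transitions. It is claimed to have regret $\tilde O(\sqrt{\tau SAT})$ when all policies mix in time $\tau$. The argument never uses the optimality equation. It would therefore give the same bound for a learner confined to an \emph{arbitrary} class of policies, such as those that use only part of the state. This raises the question of how much the sharing of samples between policies can achieve on its own.

For a class of $N$ policies, regret $\tilde O(H\sqrt{NT})$ is obtained in \cite{poladv} without sharing samples. For large classes there is work on sample complexity in the episodic setting, see e.g.\ \cite{jia,narang,span}. With a generative model, the upper bound of \cite{jia} is the product of $\log N$ and a count of reachable state-action pairs, while the lower bounds there do not contain such a product. Lower bounds of order $S^2A$ are known for evaluating all policies \cite{yinwang} and for planning for all reward functions \cite{rewardfree}. These do not concern the selection of one good policy for one reward function, which for the class of all policies is easier by a factor of $S$. The reuse of samples for policy evaluation is also studied in \cite{fonteneau,dann}.

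In this paper we determine the minimax regret of learning within a class, up to logarithmic factors and for every horizon. If the best policy of the class is $\Delta$-optimal, it is
\[
\min\big\{T,\ \sqrt{\tau SAT(1+\Delta\log N)}+\tau SA\log N\big\}.
\]
For the largest classes, the leading term thus ranges from $\sqrt{\tau SAT}$ to $S\sqrt{\tau AT}$. An additive term $\tau S^2A$ remains necessary even if the class contains an optimal policy. The algorithm attaining the bound does not need to know $\Delta$. A variant has regret $\tilde O(\sqrt{HSAT\log N})$ in arbitrary MDPs against any policy of the class with bias span at most $H$. This answers, for learning on the level of policies, the questions of \cite{ortner} whether one can dispense with uniform ergodicity and use only the bias span of the best policy. Finally, we show that \osp\ itself can suffer regret $\tilde\Omega(S\sqrt{AT})$ when $\tau=1$ and all policies are allowed, so that Theorem~1 of \cite{ortner} does not hold.

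The algorithm keeps the sample paths of \cite{ortner}, but averages over all orders in which the samples can be used. The main new tool is a concentration inequality for many such paths that share their samples (Lemma~\ref{lem:shared}).

\section{Setting}

The MDP has a state space $\mathcal S$ of size $S$ and an action space $\mathcal A$ of size $A$. Taking action $a$ in state $s$ produces an \emph{observation} $(s,a,r,s')$, where the reward $r\in[0,1]$ has mean $r(s,a)$ and $s'$ is the next state. As usual, we may assume that an infinite list of independent observations is drawn in advance for each pair $(s,a)$, and that the $n$-th use of the pair reveals the $n$-th entry. We call the collection of these lists the \emph{table}.

Policies are maps $\pi:\mathcal S\to\mathcal A$. We write $P_\pi$ for the transition matrix and $r_\pi$ for the mean rewards under $\pi$. Except in Theorem~\ref{thm:span}, the MDP is \emph{uniformly ergodic with mixing time at most} $\tau\in\mathbb N$. That is, for each $\pi$, every row of $P_\pi^\tau$ is within total variation distance $\frac14$ of the stationary distribution. The average reward of $\pi$ is denoted by $\rho_\pi$, and $\rho^*:=\max_\pi\rho_\pi$.

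The learner is given a class $\Pi$ of $N$ policies. In step $t$ it chooses $\pi_t\in\Pi$, takes the action $\pi_t(s_t)$, and receives the reward $r_t$. Let $\rho^\Pi:=\max_{\pi\in\Pi}\rho_\pi$, and let $\Delta:=\rho^*-\rho^\Pi$ be the \emph{approximation error} of the class. We consider the \emph{regret} and the \emph{reward regret},
\[
R_T:=\sum_{t=1}^T(\rho^\Pi-\rho_{\pi_t}),\qquad R'_T:=T\rho^\Pi-\sum_{t=1}^Tr_t .
\]
By \eqref{eq:poisson} below, their expectations differ by at most $2\tau$ times one plus the expected number of policy switches. Our main upper bound holds for both. Lower bounds for classes are stated for $R_T$, since a learner that switches in every step can imitate policies outside $\Pi$. They carry over to $R'_T$ if starting a policy costs $2\tau$.

A \emph{product class} has the form $\{\pi:\pi(s)\in\mathcal A_s\text{ for all }s\}$. Let $\kappa\le N$ be the least number of product classes whose union is $\Pi$. For a confidence parameter $\delta\in(0,1)$ we set
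\[
\ell:=\big\lceil\log\tfrac{32SAT^2}{\delta}\big\rceil,\qquad d:=\ell+\lceil\log N\rceil,\qquad L:=2000\,\ell^2d,\qquad K:=200\,SA\ell .
\]
Note that $\ell\ge4$ and $d/L\le1/32000$. The letters $c,C$ denote positive absolute constants that may change from line to line. The tilde notation hides powers of $\ell$, but not $\log N$.

\section{Preliminaries on Markov Chains}

\subsection{Mixing Times and Bias}

Any two rows of $P_\pi^t$ are within total variation distance $2^{-\lfloor t/\tau\rfloor}$ \cite[Chapter~4]{levin}. Hence the bias $h_\pi=\sum_{t\ge0}(P_\pi^tr_\pi-\rho_\pi)$ has span at most $2\tau$, and we shift it to take values in $[0,2\tau]$. It satisfies $\rho_\pi+h_\pi=r_\pi+P_\pi h_\pi$.

For $f:\mathcal S\to\mathbb R$ we define two functions of an observation $(s,a,r,s')$ by
\[
\partial f:=f(s')-\E[f(s')\mid s,a],\qquad \eta:=r-r(s,a).
\]
Every observation with $a=\pi(s)$ then satisfies
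\begin{equation}\label{eq:poisson}
r-\rho_\pi=\eta+\partial h_\pi+h_\pi(s)-h_\pi(s').
\end{equation}

For a product class $\Gamma$, consider the optimality equation of the MDP with the restricted action sets \cite[Section~8.4]{puterman}. A solution is, up to a constant, the bias of a policy that is greedy for it. So there is $h_\Gamma$ with values in $[0,2\tau]$ such that
\begin{equation}\label{eq:opt}
\rho^\Gamma+h_\Gamma\ge r_\pi+P_\pi h_\Gamma\qquad\text{for all }\pi\in\Gamma .
\end{equation}
For the class of all policies we write $h^*$.

We also use the following case of Corollary~2.10 and Remark~2.11 of \cite{paulin}. For a chain with mixing time at most $\tau$ and $f:\mathcal S\to[0,1]$, the sum of $f$ over $n$ steps deviates from its expectation by more than $\sqrt{9\tau nx/2}$ with probability at most $2e^{-x}$. The rest of this section makes no assumption on mixing.

\subsection{Sample Paths without Replacement}

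We cut the list of each pair $(s,a)$ into consecutive \emph{batches} of sizes $2L,4L,8L,\dots$ A \emph{cell} is a triple $u=(s,a,i)$ with an integer $i\ge0$ such that $i=0$ or $2^iL\le T$. Its \emph{charge} is $c_u:=2^{-i}$, and $b_u:=2^iL$. For $i\ge1$, batch $u$ is the $i$-th batch of $(s,a)$, which has size $b_u$. The number of cells is
\[
U\le SA(1+\log_2T)\le SA\min\{\ell,T\}.
\]

A \emph{walk} is specified by a policy $\pi$, a \emph{level} $i(s,a)$ for each pair, a possibly random initial state, and a \emph{cut-off rule} that depends only on the observations drawn by the walk. In state $s$ it proceeds as follows.
\begin{enumerate}
\item It \emph{visits} the cell $u=(s,\pi(s),i(s,\pi(s)))$. If the charges of all visits so far, including this one, sum to at least $1$, it stops and is called \emph{exhausted}.
\item Otherwise it \emph{draws} an observation $(s,\pi(s),r,s')$ and moves to $s'$. If the cut-off rule applies, it stops. If not, it returns to the first step.
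\end{enumerate}
A \emph{fresh} walk draws new independent observations from the MDP. A \emph{replayed} walk draws uniformly at random without replacement from batch $u$. Nothing is ever drawn at level $0$. The numbers $Y_u$ of visits and $\nu_u$ of draws in cell $u$ satisfy
\begin{equation}\label{eq:budget}
\sum_u\frac{\nu_u}{b_u}<\frac1L,\qquad c_uY_u\le1,\qquad\sum_uc_uY_u\le2 .
\end{equation}

Let $\phi$ be a function of the observation with $|\phi|\le B$ and mean zero for every pair. Write $V_u(\phi)$ for its variance at the pair of $u$, and $\bar\phi_u$ and $v_u$ for the averages of $\phi$ and $\phi^2$ over batch $u$. We call $\phi$ \emph{$x$-accurate} if for all batches
\[
|\bar\phi_u|\le\sqrt{2V_u(\phi)x/b_u}+Bx/b_u,\qquad v_u\le2V_u(\phi)+B^2x/b_u .
\]
By Bernstein's inequality, a fixed $\phi$ is $x$-accurate with probability at least $1-3Ue^{-x}$.

In the next two lemmas the table is fixed, and $\hat\E$ is the expectation over an arbitrary replayed walk. We write $\Sigma\phi$ for the sum of $\phi$ over its draws, and set
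\[
w_u:=\hat\E\nu_u,\qquad m:=\sum_uw_u,\qquad \V(\phi):=\sum_uw_uV_u(\phi).
\]
Note that $\sqrt{\V}$ is a seminorm.

\begin{lemma}\label{lem:wald}
If $\phi$ is $x$-accurate with $1\le x\le d$, then
\[
|\hat\E\,\Sigma\phi|\le5\sqrt{x\V(\phi)/L}+3Bx/L\qquad\text{and}\qquad\hat\E\,|\Sigma\phi|\le5\sqrt{\V(\phi)}+B .
\]
\end{lemma}

\begin{proof}
We use the martingale of Serfling \cite{serfling}. After $j$ draws from batch $u$, let $Z_u$ be the sum of $\phi-\bar\phi_u$ over these draws, divided by $b_u-j$. The undrawn values of $\phi$ have mean $\bar\phi_u-Z_u$. Drawing one of them changes $Z_u$ by its deviation from this mean, divided by $b_u-j-1$. Since $j+1\le b_u/2$, the increment has conditional mean zero and conditional variance at most $8v_u/b_u^2$. Each draw changes only one of the $Z_u$. At the end of the walk we therefore have $\hat\E Z_u^2\le8v_uw_u/b_u^2$, and $Z:=\sum_ub_uZ_u$ satisfies
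\[
\hat\E Z=0,\qquad\hat\E Z^2\le8\sum_uw_uv_u\le16\V(\phi)+8B^2x/L .
\]
Now $\Sigma\phi=Z+\sum_u\nu_u(\bar\phi_u-Z_u)$. Since $\hat\E\nu_u^2\le b_uw_u/2$, the Cauchy--Schwarz inequality gives $\hat\E[\nu_u|Z_u|]\le2w_u\sqrt{v_u/b_u}$. By accuracy, Cauchy--Schwarz, and \eqref{eq:budget},
\[
\hat\E|\Sigma\phi-Z|\le\sum_uw_u\Big(5\sqrt{\tfrac{V_u(\phi)x}{b_u}}+\tfrac{3Bx}{b_u}\Big)\le5\sqrt{x\V(\phi)/L}+3Bx/L .
\]
Both claims follow, as $x/L\le1/32000$.
\end{proof}

The following is a version of the total variance argument of \cite{pac} for replayed walks.

\begin{lemma}\label{lem:var}
Let $f:\mathcal S\to[0,B]$ satisfy $f\le P_\pi f+\gamma$ with $\gamma\ge0$, and let $\partial(f^2)$ be $d$-accurate with bound $B^2$. Then every replayed walk of $\pi$ has $\V(\partial f)\le3B^2+4B\gamma m$.
\end{lemma}

\begin{proof}
The variance of $\partial f$ at $(s,\pi(s))$ is
\[
P_\pi f^2(s)-(P_\pi f(s))^2\le P_\pi f^2(s)-f^2(s)+2B\gamma .
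\]
For each draw, $P_\pi f^2(s)-f^2(s)=f^2(s')-f^2(s)-\partial(f^2)$. Summing along the walk gives $\V(\partial f)\le B^2+2B\gamma m+|\hat\E\,\Sigma\,\partial(f^2)|$. Squaring is $2B$-Lipschitz on $[0,B]$, so $\V(\partial(f^2))\le4B^2\V(\partial f)$. By Lemma~\ref{lem:wald}, the last term is at most
\[
10B\sqrt{d\V(\partial f)/L}+3B^2d/L\le\tfrac12\V(\partial f)+53B^2d/L .
\]
Rearranging gives the claim.
\end{proof}

\subsection{Concentration for Paths that Share their Samples}

The next lemma says that walks which are rarely exhausted on fresh samples cannot all be exhausted often on one table. Its error probability is small enough for a union bound over all sequences of $K$ policies.

\begin{lemma}\label{lem:shared}
Let $KL\le T$ and fix $K$ walk specifications. Let $y_{k,u}$ be the expectation of $c_uY_u$ for the $k$-th fresh walk, and assume that
\begin{equation}\label{eq:regular}
\sum_ky_{k,u}\le4\ell\quad\text{for all }u,\qquad\sum_{k,u}y_{k,u}\le K/20 .
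\end{equation}
Let $\hat p_k$ be the probability, given the table, that the $k$-th replayed walk is exhausted. Then
\[
\mathbb P\big\{\hat p_k\ge\tfrac12\text{ for all }k\big\}\le e^{-2Kd}.
\]
\end{lemma}

\begin{proof}
Shuffle each batch once, uniformly and independently. Run each of the $K$ walks $7d$ times, one run after another and with independent initial states. This gives $F:=7dK$ runs. Every draw consumes the next entry of the shuffled batch, so that different runs use disjoint samples.

To keep the batches from running empty we use exponential prices, as in online routing \cite{aap}. If $n_u$ entries of batch $u$ have been consumed before a run, let $\psi_u:=\exp(\ell n_u/b_u)$. During that run, each draw from $u$ costs $\psi_u/b_u$. The run is \emph{aborted} just before a draw that would raise its total cost above $1$.

A run with $\nu_u$ draws from $u$ has $\ell\nu_u/b_u\le1$, so it multiplies $\psi_u$ by at most $1+2\ell\nu_u/b_u$. It therefore increases $\sum_u\psi_u$ by at most $2\ell$. Hence at all times
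\begin{equation}\label{eq:price}
\sum_u\psi_u\le U+2\ell F\le3\ell F\le KL\le T\le e^{\ell/2},
\end{equation}
and in particular $n_u\le b_u/2$.

The \emph{completion} of a run is the walk obtained by ignoring the abort rule, where the additional entries are read but not consumed. Let $X$ be the number of runs that are exhausted or aborted. We estimate $X$ in two ways.

First we do not condition on the table. The shuffled batches consist of independent samples, so given the earlier runs, the completion of a run is a fresh walk. Apply Markov's inequality to its total charge and to its total cost. A run of the $k$-th walk is then counted in $X$ with conditional probability at most
\[
\sum_uy_{k,u}+\frac1L\sum_u\psi_uy_{k,u}.
\]
Prices only increase, so we may replace them by their final values. By \eqref{eq:regular} and \eqref{eq:price}, the conditional probabilities of all runs surely sum to at most
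\[
\frac F{20}+\frac{7d}{L}\cdot4\ell\cdot3\ell F\le\frac F{10}.
\]
An indicator $I$ with mean $p$ has $\E e^I\le e^{(e-1)p}$. The corresponding supermartingale gives $\E e^X\le e^{(e-1)F/10}$.

Now we condition on the table. Given the earlier runs, the unconsumed parts of the batches are in independent uniformly random orders. Since $n_u\le b_u/2$, the next $b_u/2$ entries of the batches have the same conditional joint law as their last $b_u/2$ entries. Averaged over the earlier runs, the latter are independent uniform samples without replacement from the full batches. So the completion of each run is distributed as the replayed walk. If the completion is exhausted, the run is counted in $X$. Thus $\E[X\mid\text{table}]\ge7d\sum_k\hat p_k$.

On the event in question, Jensen's inequality gives $\E[e^X\mid\text{table}]\ge e^{F/2}$. By Markov's inequality this event has probability at most $e^{(e-1)F/10-F/2}\le e^{-2Kd}$.
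\end{proof}

\section{Algorithm}

Our algorithm \asp\ is shown as Algorithm~\ref{alg}. Like \osp, it works in phases and picks for each phase a policy with the largest upper confidence value. The difference is that a policy is judged by the average over all its replayed walks, each of which uses only a small fraction of every batch. The quantity $Lm_\pi$ takes the role of the path length in \osp.

\begin{algorithm}[ht]
\caption{Averaged Sample Path (\asp)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\Pi$, horizon $T$, confidence $\delta$, bound $\tau$ on the mixing time.
\FOR{phases $k=1,2,\dots$}
\STATE Set the level of each pair to the number of its fully observed batches. Keep the levels fixed during the phase.
\STATE For each $\pi\in\Pi$, consider the replayed walk without cut-off from an initial state that maximizes the expected number of draws. Let $m_\pi$ be this number, and let $\hat\rho_\pi$ be the expected total reward divided by $m_\pi$.\label{l:first}
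\STATE Choose $\pi_k\in\Pi$ maximizing
\[
\tilde\rho_\pi:=\hat\rho_\pi+20\sqrt{\frac{\tau\ell}{Lm_\pi}}+\frac{3\tau}{m_\pi}\qquad(\tilde\rho_\pi:=\infty\text{ if }m_\pi=0).
\]
\STATE Let the cut-off rule be to stop after $\lfloor2m_{\pi_k}\rfloor+1$ draws.\label{l:last}
\STATE Perform $L$ consecutive walks of $\pi_k$ with this rule in the MDP, each from the current state. When a walk is exhausted in a state $s$, take action $\pi_k(s)$ once before starting the next.
\ENDFOR
\end{algorithmic}
\end{algorithm}

From now on $\pi_k$ denotes the policy of phase $k$. Every visit of a walk in the MDP is a time step, so a phase lasts between $L$ and $L(2m_{\pi_k}+1)$ steps. By Markov's inequality and the choice of the initial state in line~\ref{l:first}, the policy and rule of each phase have the following property.
\begin{itemize}
\item[(P)] From every initial state, the replayed walk is exhausted with probability at least $\frac12$.
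\end{itemize}

For MDPs that need not be ergodic we use a variant \asp$_H$ with a parameter $H\ge1$. It relies on a consistency test in the spirit of \cite{poladv}. For a \emph{target} $\beta\in\{0,\frac1T,\dots,1\}$, consider the rule that cuts off a walk as soon as its rewards $r_1,\dots,r_n$ satisfy
\[
\sum_{t\le n}(\beta-r_t)>G(n):=60\,\ell\,\big(H+\sqrt{Hn}\big).
\]
In place of lines \ref{l:first}--\ref{l:last}, \asp$_H$ chooses among the pairs $(\pi,\beta)$ with property (P) one with the largest target. Such a pair exists, since the rule for $\beta=0$ never applies.

Both algorithms enumerate $\Pi$ and compute averages over replayed walks exactly. We make no claim of computational efficiency.

\section{Regret Analysis}

Our main result consists of the following two theorems.

\begin{theorem}\label{thm:upper}
For every class $\Pi$, every $T$, and every uniformly ergodic MDP with mixing time at most $\tau$, with probability at least $1-\delta$, \asp\ uses at most $K$ phases and
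\[
\max\{R_T,R'_T\}\le C\sqrt{\tau SAT\,\ell\,(\ell+\Delta\log\kappa)}+C\,\tau SA\,\ell^2(\ell+\log N).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $S\ge16$, $A\ge2$, $\tau\ge4\log_2S$, $T\ge1$, and $\Delta\in[0,1]$. For each of the following classes, every algorithm has the stated regret in some MDP with mixing time at most $\tau$ in which the approximation error is at most $\Delta$.
\begin{enumerate}
\item[(i)] Let $N\ge SA$ and $\Lambda:=\min\{S,\log\frac N{SA}\}$. There is a class of at most $N$ policies for which
\[
\E R_T\ge c\min\big\{T,\ \sqrt{\tau SAT(1+\Delta\Lambda)}+\tau SA\Lambda\big\}.
\]
\item[(ii)] Fix $k$ disjoint pairs of states, where $C\le k\le S/4$. Let $\Pi_k$ consist of all policies that take the same action in the two states of each pair. If $\Delta T\ge\tau SAk$, then for this class
\[
\E R_T\ge c\sqrt{\Delta k\,\tau SAT}\,/\log k .
\]
\end{enumerate}
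This remains true if in each step the algorithm may sample a state-action pair of its choice instead of $(s_t,\pi_t(s_t))$.
\end{theorem}

A class of at most $N$ policies has $\log\kappa\le\log|\Pi|\le\ell(1+\Lambda)$. So Theorem~\ref{thm:upper} with $\delta=1/(2T)$ matches part (i) up to logarithmic factors, for all $T$, $N$, and $\Delta$. The same holds for the sample complexity.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}(i) and for $\veps\le c$, the number of samples needed in the worst case to find, with probability $\frac23$, a policy $\pi\in\Pi$ with $\rho_\pi\ge\rho^\Pi-\veps$ is
\[
\frac{\tau SA\,\big(1+(\Delta+\veps)\Lambda\big)}{\veps^2}
\]
up to powers of $\log(\tau SA/\veps)$. This holds both on a single trajectory and with a generative model.
\end{corollary}

According to Theorem~\ref{thm:upper}, the leading term can exceed $\tilde O(\sqrt{\tau SAT})$ only if the class is both suboptimal and not a union of few product classes. For state aggregation this is sharp. The class $\Pi_k$ has $\kappa\le A^k$, and the lower bound $\sqrt{\tau SAT}$ proved below applies to it as well. Its minimax regret for $T\ge\tau S^3A$ is therefore $\tilde\Theta(\sqrt{\tau SAT(1+\Delta k)})$.

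For the class of all policies we get $\tilde O(\sqrt{\tau SAT}+\tau S^2A)$. This is the rate claimed in \cite{ortner}, with no condition on the smallest stationary probability. In this special case it does not improve on \cite{zamir}.

The next theorem makes no assumption on the MDP or on the other policies in the class.

\begin{theorem}\label{thm:span}
In an arbitrary finite MDP, let $\pi^\circ\in\Pi$ satisfy $\rho^\circ+h=r_{\pi^\circ}+P_{\pi^\circ}h$ for a constant $\rho^\circ$ and some $h:\mathcal S\to[0,H]$. For every $T$, with probability at least $1-\delta$, \asp$_H$ uses at most $K$ phases and
\[
T\rho^\circ-\sum_{t=1}^Tr_t\le C\ell^{5/2}\sqrt{HSAT(\ell+\log N)}.
\]
\end{theorem}

Finally we turn to \osp. With $\lambda:=\log\frac{8T^2}\delta$, Theorem~1 of \cite{ortner} asserts that $R'_T\le4\lambda\sqrt{\tau SAT}$ with probability $1-\delta$ whenever $T\ge S^3A(152\tau\lambda/\mu_{\min}^2)^2$. Here $\mu_{\min}$ is the smallest positive stationary probability. The proof treats the estimate for the selected policy as if that policy had been fixed in advance. The resulting gap cannot be closed.

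\begin{theorem}\label{thm:osp}
Let $A\ge3$, $T\ge S^{20}A$, and $S\ge100\lambda$. There is an MDP with mixing time $1$ and $\mu_{\min}=1/S$ in which \osp, run on all policies, has with probability at least $1-\delta$
\[
R'_T\ge\frac{S\sqrt{AT}}{10^4\lambda}-\sqrt{2ST\lambda}.
\]
\end{theorem}

For $A=3$, $\delta=\frac14$, $T=3S^{20}$, and large $S$, this contradicts the assertion.

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection{Quality of the selected policy}

Fix a best policy $\pi^\circ$ of $\Pi$ and $\kappa$ product classes with union $\Pi$. For each $\pi\in\Pi$ let $\Gamma=\Gamma(\pi)$ be one of them that contains $\pi$, and set
\[
f_\pi:=h_\pi-h^*+2\tau,\qquad g_\pi:=h_\pi-h_\Gamma+2\tau .
\]
Both take values in $[0,4\tau]$. With probability at least $1-24Ue^{-\ell}$, all of the following hold:
\begin{itemize}
\item $\eta$, $\partial h^*$, and $\partial h_{\pi^\circ}$ are $\ell$-accurate;
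\item $\partial(h_\Gamma-h^*)$ is $(\ell+\log\kappa)$-accurate for each of the $\kappa$ classes;
\item $\partial g_\pi$, $\partial(h_\pi^2)$, $\partial(f_\pi^2)$, and $\partial(g_\pi^2)$ are $d$-accurate for each $\pi\in\Pi$.
\end{itemize}

\begin{lemma}\label{lem:select}
On this event, in every phase $\veps_k:=\rho^\Pi-\rho_{\pi_k}$ and $m_k:=m_{\pi_k}$ satisfy
\[
m_k\veps_k\le C\tau+C\sqrt{\tau m_k(\ell+\Delta\log\kappa)/L}.
\]
\end{lemma}

\begin{proof}
Consider the walk in line~\ref{l:first} for a policy $\pi$ with $m=m_\pi>0$. By \eqref{eq:poisson},
\begin{equation}\label{eq:err}
m\,|\hat\rho_\pi-\rho_\pi|\le2\tau+|\hat\E\,\Sigma\eta|+|\hat\E\,\Sigma\,\partial h_\pi| .
\end{equation}
We have $\V(\eta)\le m$. Since $h_\pi\le P_\pi h_\pi+1$, Lemma~\ref{lem:var} gives $\V(\partial h_\pi)\le12\tau^2+8\tau m$. For $\pi=\pi^\circ$, Lemma~\ref{lem:wald} with $x=\ell$ now bounds \eqref{eq:err} by $3\tau+20\sqrt{\tau m\ell/L}$. Hence $\tilde\rho_{\pi_k}\ge\tilde\rho_{\pi^\circ}\ge\rho^\Pi$, which is also true if $m_{\pi^\circ}=0$.

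Now let $\pi=\pi_k$ and $\veps=\veps_k$. We may assume $m>0$. By \eqref{eq:opt} and $\rho^\Gamma\le\rho^\Pi$,
\[
f_\pi\le P_\pi f_\pi+\Delta+\veps,\qquad g_\pi\le P_\pi g_\pi+\veps .
\]
We split
\[
\partial h_\pi=\partial h^*+\partial(h_\Gamma-h^*)+\partial g_\pi .
\]
The later terms require larger union bounds but have smaller variance. Indeed, $\partial h^*=\partial h_\pi-\partial f_\pi$ and $\partial(h_\Gamma-h^*)=\partial f_\pi-\partial g_\pi$. So by Lemma~\ref{lem:var}, the values of $\V$ for the three terms are at most
\[
C(\tau^2+\tau m),\qquad C\big(\tau^2+\tau m(\Delta+\veps)\big),\qquad C(\tau^2+\tau m\veps).
\]
Apply Lemma~\ref{lem:wald} to them with $x=\ell$, $\ell+\log\kappa$, and $d$, respectively. Using $d\le L$ and $\Delta\le1$, we obtain from \eqref{eq:err} that
\[
m\veps\le m(\tilde\rho_\pi-\rho_\pi)\le C\tau+C\sqrt{\tau m(\ell+\Delta\log\kappa)/L}+C\sqrt{\tau m\veps}.
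\]
The last term is at most $\frac12m\veps+\frac12C^2\tau$, and the claim follows.
\end{proof}

\subsubsection{Counting the phases}

\begin{lemma}\label{lem:phases}
In any MDP, each of \asp\ and \asp$_H$ starts at most $K$ phases within $T$ steps, with probability at least $1-(U+2)e^{-\ell}$.
\end{lemma}

\begin{proof}
Each phase has at least $L$ steps, so we may assume $KL\le T$. For the analysis we let the last phase run to its end. Let $X_{k,u}$ be the average of $c_uY_u$ over the $L$ walks of phase $k$. By \eqref{eq:budget}, both $X_{k,u}$ and $\frac12\sum_uX_{k,u}$ lie in $[0,1]$.

Consider the phases in which the pair of $u$ has the level of $u$. All but the last of them together add fewer than $2b_u$ observations of this pair, since the next batch has size $2b_u$. Therefore
\[
\sum_kX_{k,u}\le2b_uc_u/L+1=3 .
\]

Let $y_{k,u}$ be the conditional expectation of $X_{k,u}$ given the history before phase $k$. A variable $X\in[0,1]$ has $\E e^{-X}\le e^{-\E X/2}$. Hence $\exp\sum_{j\le k}(\frac12y_{j,u}-X_{j,u})$ is a supermartingale, and so is the corresponding process for $\frac12\sum_uX_{k,u}$. By the maximal inequality, with probability at least $1-(U+1)e^{-\ell}$,
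\[
\sum_ky_{k,u}\le6+2\ell\le4\ell\quad\text{for all }u,\qquad\sum_{k,u}y_{k,u}\le6U+4\ell\le K/20 .
\]
That is, \eqref{eq:regular} holds.

A \emph{schedule} lists, for each of $K$ phases, the policy, the cut-off rule, the levels, and the state in which the phase begins. We take a union bound over schedules, similar to the one over profiles in \cite{zcld}. There are at most $T+1$ possible rules. The levels are nondecreasing, so they are determined by stating for each cell the first phase, if any, in which its level is reached or passed. The number of schedules is thus at most
\[
\big(NS(T+1)\big)^K(K+1)^U\le e^{Kd}.
\]

The $k$-th entry of a schedule and the MDP determine the laws of the initial states of the $L$ walks in that phase. Consider the walk specification with the policy, rule, and levels of this entry, and with the average of these $L$ laws as initial distribution. Its fresh walk has $\E[c_uY_u]=y_{k,u}$. In this way each schedule determines $K$ specifications that do not depend on the table, and \eqref{eq:regular} is a property of the schedule.

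If the algorithm follows a given schedule, then (P) implies $\hat p_k\ge\frac12$ for all its specifications. By Lemma~\ref{lem:shared}, the probability of starting $K$ phases whose schedule satisfies \eqref{eq:regular} is at most $e^{Kd}e^{-2Kd}\le e^{-\ell}$.
\end{proof}

\subsubsection{Summing over the phases}

Let $T_k\le L+2Lm_k$ be the number of steps of phase $k$ up to time $T$. The minimum of $T_k$ and $2Lm_k$ is at most $2Lm_k$ and at most $\sqrt{2Lm_kT_k}$. So by Lemma~\ref{lem:select},
\[
T_k\veps_k\le L+\min\{T_k,2Lm_k\}\,\veps_k\le C\tau L+C\sqrt{\tau T_k(\ell+\Delta\log\kappa)}.
\]
With at most $K$ phases, the Cauchy--Schwarz inequality gives
\[
R_T\le C\tau KL+C\sqrt{\tau KT(\ell+\Delta\log\kappa)},
\]
which is the claimed bound.

It remains to consider $R'_T$. Given the past, a phase is an initial segment of a new run of $\pi_k$. The expected reward of the first $n$ steps of such a run is at least $n\rho_{\pi_k}-2\tau$. Apply the inequality of \cite{paulin} to the mean rewards and the Azuma--Hoeffding inequality to $\eta$, with a union bound over $k,n\le T$. With probability at least $1-4T^2e^{-\ell}$, every phase then collects at least $T_k\rho_{\pi_k}-2\tau-3\sqrt{\tau T_k\ell}$. Hence $R'_T\le R_T+2\tau K+3\sqrt{\tau KT\ell}$.

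The total error probability is at most $(25U+2+4T^2)e^{-\ell}\le\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

\subsubsection{A family of MDPs}

As in \cite{ucrl,domingues}, we use a tree to reach many state-action pairs. Let $q:=2/\tau\le\frac18$, let $p,\theta\in(0,1]$, and let $k\le S/4$. Take a complete binary tree of the largest depth $D$ with $2^{D+1}\le S/2$. Add $2k$ \emph{side states} $(i,b)$ with $i\le k$ and $b=\pm1$. All remaining states lead to the root. The pairs consisting of a leaf and an action are called \emph{arms}. Their number $J=2^DA$ satisfies $\max\{8,SA/8\}\le J\le SA$. Each arm $j$ has a parameter $y_j\in[-1,1]^k$.

In every step the process is reset to the root with probability $q$. So the mixing time is at most $\tau$, as $(1-q)^\tau\le e^{-2}$. The other transitions are as follows.
\begin{itemize}
\item An inner node leads with probability $1-q$ to its left child under action $1$, and to its right child under any other action.
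\item Arm $j$ leads to $(i,b)$ with probability $qp\,(1+\theta by_{j,i})/(2k)$, and stays in its leaf with probability $1-q-qp$.
\item A side state is left only by a reset.
\end{itemize}
Each policy leads from the root to exactly one arm. By the balance equations, its leaf has stationary probability $(1-q)^D/(1+p)$. The side states together have stationary probability
\[
\omega:=\frac{p(1-q)^D}{1+p}\in[p/4,\,p],
\]
where we used $qD\le\frac12$. Rewards are deterministic, known, and zero outside the side states.

Let $Q_y$ be the law of one transition of an arm with parameter $y$. For $y\in\{\pm1\}^k$ we have, summing over all outcomes $o$ of $n$ transitions,
\begin{equation}\label{eq:chi}
\sum_o\frac{Q_y^{n}(o)^2}{Q_0^{n}(o)}=(1+qp\theta^2)^n .
\end{equation}
We call two priors $\xi_0,\xi_1$ on $y$ \emph{$n_0$-close} if the resulting laws of $\lfloor n_0\rfloor$ transitions of an arm are within total variation distance $\frac14$.

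\begin{lemma}\label{lem:test}
Let $\xi_0,\xi_1$ be $n_0$-close with $n_0\ge1$. Consider the MDPs in which one arm $j$ has its parameter in the support of $\xi_1$ and all others in the support of $\xi_0$. Assume that in these MDPs every $\pi\in\Pi$ not leading to $j$ has $\rho_\pi\le\rho^\Pi-\gamma$. Then:
\begin{enumerate}
\item[(a)] Every procedure that takes at most $Jn_0/8$ samples from a generative model and returns $\pi\in\Pi$ has, in one of these MDPs, $\rho_\pi\le\rho^\Pi-\gamma$ with probability at least $\frac12$.
\item[(b)] Every algorithm has $\E R_T\ge c\gamma\min\{T,SAn_0\}$ in one of these MDPs.
\end{enumerate}
\end{lemma}

\begin{proof}
First draw all parameters independently from $\xi_0$. At most $J/8$ arms are sampled more than $n_0$ times, and the returned policy leads to only one arm. Let $E_j$ be the event that arm $j$ is sampled at most $n_0$ times and the returned policy does not lead to it. As $J\ge8$, some $E_j$ has probability at least $\frac34$. This event depends on the list of arm $j$ only through its first $\lfloor n_0\rfloor$ entries. So it still has probability at least $\frac12$ if $y_j$ is drawn from $\xi_1$ instead. This gives (a).

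For (b), apply (a) to the procedure that returns the policy used in a uniformly random one of the first $\min\{T,\lfloor Jn_0/8\rfloor\}$ steps.
\end{proof}

\subsubsection{The term $\sqrt{\tau SAT}$}

This part is standard. Give reward $1$ in the states $(i,+1)$ and $0$ in the states $(i,-1)$, and let $p=1$. Let $\Pi$ be any class with a policy for each arm, so that the approximation error is zero. Let $\xi_0$ and $\xi_1$ be concentrated on $0$ and $(1,\dots,1)$, respectively. For $n_0=1/(8q\theta^2)$, \eqref{eq:chi} bounds the total variation distance by $\frac12\sqrt{e^{1/8}-1}<\frac14$. Lemma~\ref{lem:test} applies with $\gamma=\theta/8$. Choosing $\theta^2=\min\{1,\tau SA/T\}$ gives
\begin{equation}\label{eq:lb1}
\E R_T\ge c\min\{T,\sqrt{\tau SAT}\}.
\end{equation}

\subsubsection{The terms involving $\Lambda$}

From now on, an action in $(i,b)$ is a guess of $b$. Action $1$ means $+1$, any other action means $-1$, and the reward is $1$ for a correct guess and $0$ otherwise. Thus $\rho^*=\omega$. A policy that leads to arm $j$ and guesses $x_i$ in both states $(i,\pm1)$ has average reward
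\begin{equation}\label{eq:gain}
\frac\omega2\Big(1+\theta\,\frac{\langle x,y_j\rangle}k\Big).
\end{equation}

Let $k=\lfloor S/4\rfloor$ and $M:=\lfloor\min\{e^{k/20},N/(SA)\}\rfloor$. If $M<2^{12}$, then $\Lambda\le C$ and (i) follows from \eqref{eq:lb1}, because $\min\{T,\tau SA\}\le\sqrt{\tau SAT}$. So let $M\ge2^{12}$, in which case $\log M\ge c\Lambda$. Set
\[
n_0:=\frac{\log M}{2qp\theta^2},\qquad n:=\lfloor n_0\rfloor .
\]

Draw two codes $\mathcal C_0,\mathcal C_1$, each consisting of $M$ independent uniform words of $\{\pm1\}^k$. Let $\xi_0,\xi_1$ be their empirical distributions. We use a soft covering argument (cf.\ \cite{wyner}). Let $\bar Q$ be the average of $Q_y^n$ over all $y\in\{\pm1\}^k$. For either code $\mathcal C$, by Cauchy--Schwarz and \eqref{eq:chi},
\[
\E\Big\|\frac1M\sum_{y\in\mathcal C}Q_y^n-\bar Q\Big\|_1\le\sum_o\sqrt{\frac{\E_y[Q_y^n(o)^2]}M}\le\sqrt{\frac{(1+qp\theta^2)^n}M}\le M^{-1/4}\le\frac18 .
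\]
By Markov's inequality, $\xi_0$ and $\xi_1$ are $n_0$-close with probability at least $\frac12$. By Hoeffding's inequality, the probability that $\langle x,y\rangle>k/2$ for some $x\in\mathcal C_1$ and $y\in\mathcal C_0$ is at most $M^2e^{-k/8}\le M^{-1/2}<\frac12$. We can therefore fix codes for which the priors are $n_0$-close and all these inner products are at most $k/2$.

Let $\Pi$ contain, for each arm and each $x\in\mathcal C_1$, one policy that leads to this arm and guesses $x$. Then $|\Pi|\le JM\le N$. By \eqref{eq:gain}, the MDPs of Lemma~\ref{lem:test} have $\rho^\Pi=\omega(1+\theta)/2$, while the other arms give at most $\omega(1+\theta/2)/2$. So we may take $\gamma=p\theta/16$, and the approximation error is $\omega(1-\theta)/2\le p(1-\theta)$. We obtain
\[
\E R_T\ge c\,p\theta\min\Big\{T,\frac{\tau SA\Lambda}{p\theta^2}\Big\}.
\]

The choice $p=\theta=1$ has approximation error zero and gives $c\min\{T,\tau SA\Lambda\}$. If $\Delta T\ge\tau SA\Lambda$, the choice $p=\Delta$, $\theta^2=\tau SA\Lambda/(\Delta T)$ gives $c\sqrt{\Delta\Lambda\tau SAT}$. Otherwise $\sqrt{\Delta\Lambda\tau SAT}\le\tau SA\Lambda$. The largest of these bounds and \eqref{eq:lb1} proves (i).

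For Corollary~\ref{cor}, use Lemma~\ref{lem:test}(a) with $\gamma=2\veps$. The construction for \eqref{eq:lb1} with $\theta=16\veps$ requires $c\tau SA/\veps^2$ samples. The present one with $\theta=1$, $p=32\veps$ requires $c\tau SA\Lambda/\veps$. If $\Delta\ge32\veps$, then with $p=\Delta$, $\theta=32\veps/\Delta$ it requires $c\tau SA\Lambda\Delta/\veps^2$. For the upper bound, run \asp\ with $\delta=\frac16$ and a horizon for which Theorem~\ref{thm:upper} gives $R_T\le\veps T/6$, and return the policy of a uniformly random step.

\subsubsection{State aggregation}

For (ii), label the given pairs of states as $\{(i,+1),(i,-1)\}$. By \eqref{eq:gain}, the best policy of $\Pi_k$ leading to arm $j$ earns $\frac\omega2(1+\theta\|y_j\|_1/k)$.

We use moment matching as in \cite{lns}. For every even $m$ there are two probability measures on $[-1,1]$ whose moments agree up to order $m$ and whose first absolute moments differ by at least $c_1/m$, where $c_1>0$ is an absolute constant (Lemma~1 of \cite{cailow}, together with Bernstein's theorem on the approximation of $|t|$). Let $m\le C\log k$ be the least even number with $m!\ge64k^2$. Let $\xi'_0,\xi'_1$ be the $k$-fold products of these measures, where $\xi'_1$ has the larger absolute moment. Set $n_0:=k/(qp\theta^2)$.

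Among $\lfloor n_0\rfloor$ transitions of an arm, condition on everything except the signs $b$. The law of what we condition on does not depend on $y$. Suppose that $n_i$ transitions go to the $i$-th pair. Signs belonging to different pairs are independent. With respect to uniform signs, those of pair $i$ have density
\[
\E\prod_{t\le n_i}(1+\theta b_ty_i)=\sum_{I\subseteq\{1,\dots,n_i\}}\theta^{|I|}\,\E\big[y_i^{|I|}\big]\prod_{t\in I}b_t .
\]
By Parseval's identity, their laws under the two priors are within total variation distance $\big(\sum_{r>m}\binom{n_i}r\theta^{2r}\big)^{1/2}$. Moreover,
\[
\E\binom{n_i}r\le\frac{(n_0qp/k)^r}{r!}=\frac{\theta^{-2r}}{r!}.
\]
By Jensen's inequality and summation over $i$, the overall distance is at most $k/\sqrt{m!}\le\frac18$.

Obtain $\xi_0,\xi_1$ from $\xi'_0,\xi'_1$ by conditioning on $\|y\|_1/k$ being within $c_1/(3m)$ of its mean. By Chebyshev's inequality, this changes each prior by at most $9m^2/(c_1^2k)\le\frac1{16}$ in total variation, provided that $k\ge C$. So $\xi_0,\xi_1$ are $n_0$-close, and Lemma~\ref{lem:test} applies with $\gamma=cp\theta/\log k$. The approximation error is at most $\omega\le p$. Choosing $p=\Delta$ and $\theta^2=\tau SAk/(\Delta T)$ proves (ii). \qed

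\subsection{Proof of Theorem~\ref{thm:span}}

With probability at least $1-(10U+2)e^{-\ell}\ge1-\delta$, the functions $\eta$, $\partial h$, and $\partial(h^2)$ are $d$-accurate and the bound of Lemma~\ref{lem:phases} holds. Identity \eqref{eq:poisson} is valid for $\pi^\circ$ with $\rho^\circ\in[0,1]$ and $h$. By the second part of Lemma~\ref{lem:wald} and by Lemma~\ref{lem:var}, every replayed walk of $\pi^\circ$ with at most $n$ draws satisfies
\[
\hat\E\,|\Sigma(r-\rho^\circ)|\le H+(5\sqrt n+1)+\big(5\sqrt{3H^2+4Hn}+H\big)\le15\big(H+\sqrt{Hn}\big).
\]

Let $\beta\le\rho^\circ$. Apply this inequality to the walk that is cut off by the rule for $\beta$ or after $2^{i+1}$ draws, whichever comes first. By Markov's inequality, the rule first applies at some $n\in[2^i,2^{i+1})$ with probability at most
\[
\frac{15\big(H+\sqrt{H2^{i+1}}\big)}{G(2^i)}\le\frac1{2\ell}.
\]
A walk has fewer than $T$ draws, so at most $\ell$ values of $i$ matter. Thus $(\pi^\circ,\beta)$ has property (P) for all levels, and the target of every phase is at least $\rho^\circ-1/T$.

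A walk that takes $n$ steps in the MDP was not cut off after $n-1$ of them. Its rewards therefore satisfy $\sum_t(\beta-r_t)\le G(n)+1$, where $\beta$ is the target of its phase. Summing over the at most $KL$ walks gives
\[
T\rho^\circ-\sum_{t=1}^Tr_t\le1+KL(1+60\ell H)+60\ell\sqrt{HKLT}.
\]
If $HKL\le T$, this is at most $C\ell\sqrt{HKLT}$. Otherwise the same bound follows from the trivial bound $T$. Since $KL=CSA\ell^3d$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:osp}}

We recall \osp\ for mixing time $1$. At the start of a phase at time $t$, it builds one path for each policy $\pi$. In state $s$ the path uses the earliest unused observation of $(s,\pi(s))$, and it ends when there is none. For a path of length $n$, the \emph{index} of $\pi$ is the average reward on the path plus $\sqrt{8\log(8tT/\delta)/n}$, or $\infty$ if $n=0$. The bonus lies between $\sqrt{4\lambda/n}$ and $\sqrt{8\lambda/n}$. A policy of largest index is executed for $\max\{n,\sqrt{T/(SA)}\}$ steps.

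In our MDP the next state is always uniform and independent of the reward. Actions $1$ and $2$ give Bernoulli rewards with mean $\frac12$. All other actions give the deterministic reward $\frac12-g$, where
\[
g:=S\zeta\le S^{-7},\qquad\zeta:=2S\lambda\sqrt{A/T}.
\]
The idea is that one rarely tried action makes a path short. On a short path, the choices between actions $1$ and $2$ in the other states can fit the noise.

\subsubsection{Typical behavior of the samples}

For $a\in\{1,2\}$ let $Z_{s,a}(m)$ be the sum of the first $m$ rewards of $(s,a)$ minus $m/2$. Consider the following events.
\begin{enumerate}
\item[(E1)] For all $n\le T$, each state occurs $n/S\pm S\sqrt n$ times in any $n$ consecutive steps up to time $T$. The same holds for the first $n$ steps of the path read from the full table, for every policy and initial state.
\item[(E2)] $|Z_{s,a}(m')-Z_{s,a}(m)|\le\sqrt{(m'-m)\lambda}$ for all $s$, $a\in\{1,2\}$, and $0\le m<m'\le T$.
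\item[(E3)] $\sum_s\max\{Z_{s,1}(m),Z_{s,2}(m)\}\ge S\sqrt m/8$ for all $1\le m\le T$.
\end{enumerate}
By Hoeffding's inequality, (E1) fails with probability at most $2S(A^SST+T^2)e^{-S^2}$, and (E2) with probability at most $4ST^2e^{-2\lambda}$. By Khintchine's inequality, each maximum in (E3) has mean $\frac12\E|Z_{s,1}(m)-Z_{s,2}(m)|\ge\sqrt m/4$. By McDiarmid's inequality for the $2Sm$ rewards involved, (E3) fails with probability at most $Te^{-S/64}$. Since $S\ge100\lambda$, each of the three bounds is at most $\delta/3$. We assume that all three events hold.

Let $n$ be the length of the path of $\pi$, and let $m$ be the smallest count (number of observations) among the pairs $(s,\pi(s))$. No pair is used more often than it was observed, and the pair at which the path ends is used up. Hence $n\ge m$, and (E1) gives $|m-n/S|\le S\sqrt n$. If $m=0$, this implies $n\le S^4$. If $m\ge S^8$, then $S\sqrt n\le n/S^3$, so that
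\begin{equation}\label{eq:length}
\tfrac34Sm\le n\le\tfrac32Sm,\quad\text{and each state is used }m\pm3m/S^2\text{ times.}
\end{equation}

\subsubsection{There is a phase in which all indices are small}

A completed phase has at least $2S^9$ steps, and by (E1) it spends at least a fraction $(1-S^{-2})/S$ of them in each state. So at the start of a phase, every count is either zero or at least $S^8$. By \eqref{eq:length}, each completed phase either makes a count positive or multiplies a positive count by at least $\frac32$. The number of phases is thus at most $1+SA(1+\log_{3/2}T)\le2SA\lambda$.

Some phase therefore has at least $T/(2SA\lambda)$ steps. This exceeds the minimal phase length, so the path of its policy has length $n\ge T/(2SA\lambda)$. By (E2) and Cauchy--Schwarz, the index of this policy is at most
\[
\tfrac12+\sqrt{S\lambda/n}+\sqrt{8\lambda/n}\le\tfrac12+\sqrt{2S\lambda/n}\le\tfrac12+\zeta .
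\]
Hence at the start of this phase all indices are at most $\frac12+\zeta$.

\subsubsection{All actions have been tried often}

At that time no count is zero. Otherwise, a policy that uses an unobserved pair and takes action $3$ elsewhere would have index at least $\frac12-g+\sqrt{4\lambda/S^4}>\frac12+\zeta$.

Let $m\ge S^8$ be the smallest of all counts, attained at $(s_0,a_0)$. Let $\pi(s_0)=a_0$, and for $s\ne s_0$ let $\pi(s)\in\{1,2\}$ maximize $Z_{s,a}(m)$. Let $n$ be the length of the path of $\pi$, and consider its total reward minus $n/2$. By (E2), (E3), and \eqref{eq:length}, the states $s\ne s_0$ contribute at least
\[
S\sqrt m/8-\sqrt{m\lambda}-S\sqrt{3m\lambda/S^2},
\]
and $s_0$ contributes at least $-\sqrt{2m\lambda}-2mg$. The sum is at least $S\sqrt m/10-2mg$. On the other hand, the bound on the index of $\pi$ shows that it is at most $\zeta n\le2mg$. It follows that $m\ge1/(40\zeta)^2$.

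The $S(A-2)$ suboptimal pairs have thus caused a loss of at least
\[
S(A-2)gm\ge\frac{S^2A}{4800\,\zeta}=\frac{S\sqrt{AT}}{9600\,\lambda}.
\]
By (E2), the rewards of actions $1$ and $2$ exceed their means by at most $\sqrt{2ST\lambda}$ in total. This proves the theorem. \qed

\section{Discussion and Conclusion}

Sharing samples reduces the effective number of arms from $N$ to $SA\log N$, and in general no further. The smaller value $SA$ for the class of all policies has a separate reason: near-optimal policies have similar bias functions, in the sense of Lemma~\ref{lem:var}. The approximation error $\Delta$ measures how much of this effect is lost in a restricted class.

Several questions remain. Our lower bounds assume $\tau\ge4\log_2S$, and with faster mixing, small classes may be easier to learn. The bounds are tight in the worst case over classes of a given size, and for state aggregation at large horizons, but they do not give the minimax regret of every individual class. We also do not know whether the dependence on $\Delta$ in Theorem~\ref{thm:upper} can be retained when some policies of the class do not mix. Finally, both algorithms need a bound on the mixing time or the bias span, and both enumerate the class. It would be interesting to identify classes for which the same regret can be reached efficiently.

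\end{document}
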